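# Fast Generalisation Rates for Minimum MMD Estimators of Misspecified Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum maximum mean discrepancy (MMD) estimators fit a generative model without using its likelihood. Briol, Barp, Duncan and Girolami proved that, given $m$ observations, they come within $O(m^{-1/2})$ of the best approximation in the model. Later work has reduced the constant but not the order. We show that for misspecified models the order is $m^{-1}$ outside a negligible set of problems, with no convexity, smoothness, identifiability or margin condition on the model. For a fixed Hölder kernel on a bounded domain, the fast rate holds for every model and almost every data distribution. For a fixed data distribution satisfying a moment condition, it holds for every model and almost every small perturbation of the kernel. Both results follow from a dimension-free maximal inequality. Examples show that the rate $m^{-1}$ is optimal and that the exceptional set cannot be removed.

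## 1 Introduction

Let $y_1,\dots,y_m$ be independent draws from a Borel probability measure $Q$ on $\mathcal X\subseteq\mathbb R^d$, with empirical measure $Q^m$. Let $\{P_\theta:\theta\in\Theta\}$ be a model, typically one that can be simulated but has no tractable likelihood. Given a kernel $k$ with $\kappa=\sup_xk(x,x)<\infty$, the minimum MMD estimator and the approximation error of the model are

$$\hat\theta_m\in\arg\min_{\theta\in\Theta}\mathrm{MMD}(P_\theta\|Q^m),\qquad \Delta=\inf_{\theta\in\Theta}\mathrm{MMD}(P_\theta\|Q).$$

Dziugaite et al. (2015) studied this estimator for neural networks. For general models, Briol et al. (2019, Theorem 1) proved that with probability at least $1-\delta$,

$$\mathrm{MMD}(P_{\hat\theta_m}\|Q)\le\Delta+2\sqrt{2\kappa/m}\,\big(2+\sqrt{\log(1/\delta)}\big).\tag{1}$$

Chérief-Abdellatif and Alquier (2022) lowered the remainder to $2\sqrt{\kappa/m}\,(1+\sqrt{2\log(1/\delta)})$ and also treated dependent data. Wolfer and Alquier (2025) replaced $\kappa$ by a variance in the leading term. These results all rest on the triangle inequality

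$$\mathrm{MMD}(P_{\hat\theta_m}\|Q)\le\Delta+2\,\mathrm{MMD}(Q^m\|Q),\tag{2}$$

whose last term has order $m^{-1/2}$.

When $\Delta=0$, this order cannot be improved in general (Tolstikhin et al., 2017). Generative models are, however, mostly used in the M-open setting $\Delta>0$. There one would like the stronger inequality

$$\mathrm{MMD}^2(P_{\hat\theta_m}\|Q)\le\Delta^2+K\,\frac{1+\log(1/\delta)}m.\tag{3}$$

Taking square roots recovers (1) up to the constant. When $\Delta>0$, it also gives

$$\mathrm{MMD}(P_{\hat\theta_m}\|Q)\le\Delta+\frac K{2\Delta}\,\frac{1+\log(1/\delta)}m.\tag{4}$$

Existing routes to such a rate need extra structure. It holds for convex models. It holds asymptotically for smooth models if one assumes a unique best parameter with a nonsingular Hessian; see Oates (2022). Learning theory obtains fast rates from a Bernstein condition together with a bound on local complexity (Koltchinskii, 2006), and Mendelson (2008) verifies the Bernstein condition for targets far from those with several best approximations. Aggregation achieves fast rates by leaving the model (Dai et al., 2012). For estimators that stay in a non-convex model, fast rates are in general impossible uniformly in $Q$ (see Lee et al., 1998).

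We prove that (3) nevertheless holds for the original estimator in almost every problem. The paper is organised as follows.

1. Section 2 defines two arbitrarily small random perturbations, one of the data distribution and one of the kernel.
2. Section 3 contains the main results. Theorem 1 proves (3) for almost every $Q$, with a constant that can be bounded independently of the number of parameters. Theorem 2 gives the fast rate for a given $Q$ and almost every kernel.
3. Section 4 checks the assumptions for standard kernels. It also shows that the rate, the exceptional set and the dependence on the perturbation size are all necessary.

Several classical ideas lie behind the proofs. Generic quadratic growth in finite dimensions goes back to Alexandrov's theorem on convex functions; see Drusvyatskiy et al. (2016) for optimisation and Bogachev and Goldys (2006) for second derivatives in infinite dimensions. Perturbing an arbitrary instance is the smoothed analysis of Spielman and Teng (2004). Prior-averaged regret of order $m^{-1}$ is known for choosing among finitely many alternatives (Komiyama et al., 2024). Our key lemma combines a Hessian bound of the kind used by Abernethy et al. (2014) with Garsia's (1965) proof of the maximal ergodic theorem. To our knowledge, the resulting bounds, which hold at all sample sizes for arbitrary models, are new.

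## 2 Excess Discrepancy and Random Perturbations

### 2.1 Excess Discrepancy

Throughout, $k$ is bounded and continuous, with reproducing kernel Hilbert space $\mathcal H$. We write $Pf=\int f\,dP$, $\mu_P=\int k(\cdot,x)P(dx)$ and $\mu_\theta=\mu_{P_\theta}$, so that $\mathrm{MMD}(P\|Q)=\|\mu_P-\mu_Q\|_{\mathcal H}$. The letter $C$ denotes absolute constants. The set $\Theta$ is arbitrary, and $\hat\theta_m$ is a measurable choice of minimiser, assumed to exist.

The *excess discrepancy* is

$$\mathcal E_Q(\theta)=\mathrm{MMD}^2(P_\theta\|Q)-\Delta^2=\sup_{\theta'}Qu_{\theta'}-Qu_\theta,\qquad u_\theta=2\mu_\theta-\|\mu_\theta\|_{\mathcal H}^2 .$$

The estimator maximises $Q^mu_\theta$. We define $K(Q)\in[0,\infty]$ as the smallest $K$ such that, **for every $m\ge1$ and every $\delta\in(0,1)$**, inequality (3) holds with probability at least $1-\delta$.

By Tolstikhin et al. (2017, Proposition A.1), with probability at least $1-\delta$,

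$$\mathrm{MMD}^2(Q^m\|Q)\le\frac\kappa m\big(1+\sqrt{2\log(1/\delta)}\big)^2\le\frac{3\kappa(1+\log(1/\delta))}m.\tag{5}$$

Together with (2), this gives $K(Q)\le12\kappa$ when $\Delta=0$. Only the M-open case is therefore at issue.

### 2.2 Perturbing the Data Distribution

Fix any probability measure $Q_0$ on $\mathcal X$. For a bounded function $w$, let

$$Q_w(dx)=\frac{e^{w(x)}\,Q_0(dx)}{Q_0e^w}.$$

Let $W$ be a centred Gaussian element of a separable Banach space $\mathbb B$ of bounded continuous functions under the supremum norm, scaled so that $\mathbb E\|W\|_\infty\le1$. We study $Q_{\tau W}$, where $\tau\in(0,1]$ is as small as we please.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $W$. Write $W=\sum_jg_j\psi_j$, with $(\psi_j)$ an orthonormal basis of $\mathcal K$ and $g_j$ independent standard normals. For $h\in\mathcal K$, put $\hat W(h)=\sum_jg_j\langle h,\psi_j\rangle_{\mathcal K}$. Expected suprema of Gaussian processes are understood as suprema over finite subsets of the index set.

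**Assumption 1.** Every $\mu_\theta$ lies in $\mathcal K$, and $\omega:=\mathbb E\sup_\theta|\hat W(\mu_\theta)|<\infty$.

We are free to choose $W$. For a Hölder kernel on a bounded domain, a single choice works for all models (Proposition 2).

### 2.3 Perturbing the Kernel

Alternatively, the data distribution can be left alone and the kernel drawn at random.

**Assumption 2.** $\mathcal X=\mathbb R^d$, each $k(\cdot,x)$ vanishes at infinity, and $\iint k\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.

Fix an orthonormal basis $(\phi_j)_{j\ge1}$ of $\mathcal H$ and $\epsilon\in(0,1)$. With $g_{ij}$ independent standard normals, let $A$ be the operator on $\mathcal H$ with entries

$$A_{ij}=\frac{g_{ij}+g_{ji}}{2(ij)^3}.$$

We condition on the event $\|A\|_{\rm op}\le1$, which has positive probability, and set

$$k_A(x,y)=k(x,y)+\epsilon\sum_{i,j}A_{ij}\phi_i(x)\phi_j(y).$$

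This is a bounded kernel. Its discrepancy satisfies

$$(1-\epsilon)\,\mathrm{MMD}^2\le\mathrm{MMD}_A^2\le(1+\epsilon)\,\mathrm{MMD}^2 .$$

Its law depends on neither the model, nor $Q$, nor $m$. We write $\mathcal E^A_Q$ for the excess discrepancy under $k_A$, and put $\kappa_*(x)=\sum_jj^4\phi_j(x)^2$.

## 3 Behaviour of Minimum MMD Estimators in the M-open Setting

The proofs of all results are in Appendix A.

### 3.1 Generalisation Bounds for Almost Every Distribution

**Theorem 1 (Fast Generalisation Bound).** *Suppose that Assumption 1 holds. Let $Q_0$ be any probability measure, $\tau\in(0,1]$ and $\eta\in(0,1/2]$. With probability at least $1-\eta$ over $W$,*

$$K(Q_{\tau W})\le\frac{C\omega}{\tau\eta}\exp\big(C\tau\sqrt{\log(1/\eta)}\big).$$

*In particular, for almost every $W$, the distribution $Q=Q_{\tau W}$ satisfies (3) with one finite constant for all $m$ and $\delta$. If $\Delta>0$, it also satisfies (4).*

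Since $Q_0$ is arbitrary, "almost every" has a meaning that does not refer to a prior. The set $\{w\in\mathbb B:K(Q_w)=\infty\}$ is Borel, because $K$ is lower semicontinuous in total variation. Applying the theorem with $Q_{w_0}$ in place of $Q_0$ shows that every translate of this set is null for the law of $W$. The log-densities satisfying (3) are thus *prevalent* in the sense of Hunt et al. (1992), the standard extension of "Lebesgue almost every" to infinite dimensions.

The rate comes from the following lemma. Let $\mathcal V_n$ be the class of convex functions on $\mathbb R^n$ whose subgradients are all probability vectors. Call $V\in\mathcal V_n$ *smooth* if it has bounded continuous second derivatives.

**Lemma 1 (Maximal Inequality).** *Let $(X_i)$ be a finite or countable family of random variables with $\sup_iX_i<\infty$, and put $\Gamma_i=\sup_jX_j-X_i$. Let $(B_i)$ be an independent centred Gaussian process with covariance $\Lambda$, and let $\Omega$ be an event independent of $B$. Suppose that for every $n$ and every smooth $V\in\mathcal V_n$,*

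$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i,j\le n}\Lambda_{ij}\,\partial_{ij}V(X_1,\dots,X_n)\Big]\le2a.\tag{6}$$

*Then for each $\lambda>0$, the following hold on $\Omega$ outside an event of probability at most $a/\lambda$:*

$$\mathbb E_B\sup_{i:\,\Gamma_i\le r}B_i\le2\sqrt{\lambda r}\quad\text{for all }r>0,\tag{7}$$

$$\mathbb E_B(B_i-B_j)^2\le8\pi\lambda\max(\Gamma_i,\Gamma_j)\quad\text{for all }i,j.\tag{8}$$

In our application, (7) is a local complexity bound of parametric order and (8) is a Bernstein condition. The two usual hypotheses for fast rates thus become conclusions. They hold at all scales $r$ at once, so Theorem 1 loses no logarithm of $m$.

If one only averages over the perturbation, a short argument gives explicit constants.

**Proposition 1 (Averaged Bounds).** *Take expectations over both $Q$ and the data.*

1. *Under Assumption 1, if $Q=Q_{\tau W}$, then $\mathbb E\,\mathcal E_Q(\hat\theta_m)\le2\omega/(\tau m)$.*
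2. *Without Assumption 1, if $Q$ is a Dirichlet process with mean $Q_0$ and concentration $\alpha$, then*
$$\mathbb E\,\mathcal E_Q(\hat\theta_m)\le2\kappa\sqrt{\frac{\alpha}{m(m+\alpha)}}.$$

The second bound is $O(m^{-1})$ for each $\alpha$. It tends to the slow rate $2\kappa/\sqrt m$ as $\alpha\to\infty$, that is, as the perturbation disappears.

### 3.2 Generalisation Bounds for Almost Every Kernel

Theorem 1 does not say whether a particular $Q$ is exceptional. The next result applies to a given $Q$, and the randomisation is under the statistician's control.

**Theorem 2 (Fast Generalisation with a Random Kernel).** *Suppose that Assumption 2 holds, and fix any model and any $Q$. For almost every $A$ there is $K<\infty$ with the following property. If $Q'$ is any probability measure and $\theta'$ minimises $\mathrm{MMD}^2_A(P_\theta\|Q')$ to within $e\ge0$, then*

$$\mathcal E^A_Q(\theta')\le K\sum_jj^4\,(Q'\phi_j-Q\phi_j)^2+2e.\tag{9}$$

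*Consequently, the minimum MMD estimator with kernel $k_A$ satisfies*

$$\mathbb E\big[\mathcal E^A_Q(\hat\theta_m)\,\big|\,A\big]\le\frac{K\,Q\kappa_*}m .$$

*If $\kappa_*$ is bounded on the support of $Q$, then (3) holds for $k_A$ with a finite constant.*

Note that the estimator and the oracle are both assessed with $k_A$. The series defining $k_A$ can be truncated. Indeed, $\sum_{i,j}(ij)^4A_{ij}^2<\infty$ almost surely, so keeping only $i,j\le\sqrt m$ gives $e=O(m^{-1})$.

Inequality (9) is deterministic in $Q'$, so it also gives robustness. If $\kappa_*$ is bounded and a fraction $\zeta$ of the sample is replaced arbitrarily, the expected excess discrepancy is $O(\zeta^2+m^{-1})$. In the M-open setting, (2) gives only $O(\zeta+m^{-1/2})$.

## 4 Standard Kernels and Sharpness

### 4.1 Checking the Assumptions

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. The Gaussian kernel is $\exp(-|x-y|^2/2l^2)$.

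**Proposition 2 (Hölder and Gaussian Kernels).**

1. *Let $\mathcal X$ be bounded and $k$ Hölder continuous. Let $W_0$ be a centred Gaussian process with covariance $k$, and $b=\mathbb E\|W_0\|_\infty$. Then $W=W_0/b$ satisfies Assumption 1 for every model, with $\omega\le b^2<\infty$. For the Gaussian kernel on a ball of radius $R$, $b^2\le Cd\log(2+R/l)$.*
2. *Let $k$ be Gaussian on $\mathbb R^d$ and let $s>0$. A single $W$ satisfies Assumption 1 for every model with $\sup_\theta\int|x|^s\,dP_\theta<\infty$.*
3. *In part 2, suppose only that this moment is bounded on bounded subsets of $\Theta\subseteq\mathbb R^p$. Suppose also, as in Briol et al. (2019, Assumption 1), that for each $Q$ the set $\{\theta:\mathrm{MMD}(P_\theta\|Q)\le\Delta+c\}$ is bounded for some $c>0$. Then $K(Q_{\tau W})<\infty$ almost surely, for every $Q_0$.*
4. *The Gaussian kernel on $\mathbb R^d$ satisfies Assumption 2 and has a basis with $\kappa_*(x)=O(\langle x\rangle^{8d})$. The weighted kernel $\langle x/R\rangle^{-4d}k(x,y)\langle y/R\rangle^{-4d}$ satisfies Assumption 2 and has a basis with $\kappa_*$ bounded.*

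Thus Theorem 2 gives the rate $m^{-1}$ for the Gaussian kernel whenever $Q$ has $8d$ moments. For the weighted kernel it gives (3) with no condition on either the model or $Q$.

### 4.2 Sharpness

**Proposition 3 (Lower Bounds).** *Let $k$ be Gaussian on a bounded interval, with $W$ as in Proposition 2(1).*

1. *There are a model and a $Q_0$ such that every $Q=Q_{\tau W}$ has $\Delta>0$ and $m\,\mathcal E_Q(\hat\theta_m)$ converges in law to a positive multiple of $\chi^2_1$.*
2. *For each integer $q\ge2$, there are an analytic one-parameter model and a $Q$ with $\Delta>0$ such that $m^{q/(2q-1)}\mathcal E_Q(\hat\theta_m)$ converges in law to an almost surely positive limit.*
3. *There are a two-point model, a $Q_0$ and $c>0$ such that, whenever $\tau\eta$ is small enough, $K(Q_{\tau W})\ge c/(\tau\eta)$ with probability greater than $\eta$.*

Part 1 shows that the rate $m^{-1}$ is optimal. Part 2 shows that "almost every" cannot become "every", since no exponent larger than $1/2$ is valid for all models and all fixed $Q$. Part 3 shows that the factor $1/(\tau\eta)$ in Theorem 1 is necessary.

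## 5 Conclusion

For misspecified models, the remainder $m^{-1/2}$ in the generalisation bound reflects exceptional configurations of model, kernel and data distribution. Under the conditions above, an arbitrarily small random change to the distribution or to the kernel brings the remainder down to order $m^{-1}$.

We have treated the estimator $\hat\theta_m$. The version computed from a fixed finite set of simulations contains a second source of noise, which our perturbations do not control. It also remains open whether Theorem 2 holds for the unweighted Gaussian kernel at the rate $m^{-1}$ without a moment condition.

## Appendix A Proofs of Main Results

We use Gaussian integration by parts, $\mathbb E[F(W)\hat W(h)]=\mathbb E[\partial_hF(W)]$ for $h\in\mathcal K$, and the standard inequalities of Borell, Dudley and Sudakov. We also need four published results.

For a pseudometric space $(T,\varrho)$, let

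$$\gamma_\beta(T,\varrho)=\inf\ \sup_{t\in T}\sum_{n\ge0}2^{n/\beta}\operatorname{diam}A_n(t).$$

The infimum is over *admissible* sequences, meaning increasing partitions $\mathcal A_n$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. The cell containing $t$ is $A_n(t)$. The function classes below are separable in the supremum norm.

**(F1) Majorising measures** (Talagrand, 2014, Chapter 2). A centred Gaussian process $(B_t)$ with canonical metric $\varrho$ satisfies $\gamma_2(T,\varrho)\le C\,\mathbb E\sup_tB_t$.

**(F2) Chaining with Bernstein's inequality** (Talagrand, 2014, Theorem 2.2.23). With $\varrho_Q(h,h')^2=\operatorname{Var}_Q(h-h')$,

$$\mathbb E\sup_{h,h'\in T}|(Q^m-Q)(h-h')|\le C\Big(\frac{\gamma_2(T,\varrho_Q)}{\sqrt m}+\frac{\gamma_1(T,\|\cdot\|_\infty)}m\Big).$$

**(F3) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). The unit ball of $\mathcal K$ can be covered by $\exp(C(\mathbb E\|W\|_\infty)^2/t^2)$ balls of radius $t$ in the supremum norm.

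**(F4) Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_{f\in\mathcal F}|(Q^m-Q)f|$, where $\operatorname{Var}_Qf\le v$ and $\|f\|_\infty\le U$ on $\mathcal F$. With probability at least $1-e^{-x}$,

$$Z\le2\,\mathbb EZ+C\big(\sqrt{vx/m}+Ux/m\big).$$

### A.1 Proof of Lemma 1

First suppose that there are $n$ indices. Put $S_tV(x)=\mathbb E_BV(x+\sqrt tB)$. These operators form a semigroup. The class $\mathcal V_n$ is closed under $S_t$, finite maxima and the addition of constants.

For smooth $V\in\mathcal V_n$, the functions $S_tV$ are smooth, and

$$S_sV-V=\frac12\int_0^s\operatorname{tr}(\Lambda\nabla^2S_tV)\,dt.$$

Applying (6) to each $S_tV$ gives

$$\mathbb E\big[\mathbf 1_\Omega\,(S_sV-V)(X)\big]\le as.\tag{10}$$

Every $V\in\mathcal V_n$ is Lipschitz. It is therefore a uniform limit of its Gaussian mollifications, which are smooth members of $\mathcal V_n$. Hence (10) holds on all of $\mathcal V_n$.

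Let $f(x)=\max_ix_i$. For $s>0$ and $L\in\mathbb N$, take

$$V=\max_{0\le\ell\le L}\,(S_{\ell s}f-\lambda\ell s)\in\mathcal V_n.$$

Jensen's inequality gives $S_sV\ge V$ everywhere. If $V(x)>f(x)$, the maximum at $x$ is attained at some $\ell\ge1$, and

$$V(x)=S_s\big(S_{(\ell-1)s}f-\lambda(\ell-1)s\big)(x)-\lambda s\le S_sV(x)-\lambda s.$$

Thus $S_sV-V\ge\lambda s\,\mathbf 1\{V>f\}$. By (10), the event $\Omega\cap\{V(X)>f(X)\}$ has probability at most $a/\lambda$.

Let $L\to\infty$, and then let $s\to0$ along powers of two. The events increase, and $S_tf$ is continuous in $t$, so

$$\Pr\big(\Omega\cap\{S_tf(X)-f(X)>\lambda t\text{ for some }t>0\}\big)\le a/\lambda.\tag{11}$$

For a countable family, apply (11) to the first $n$ indices. By monotone convergence in each of its two terms, $S_tf(X)-f(X)$ tends to

$$D(t)=\mathbb E_B\sup_i\,(\sqrt tB_i-\Gamma_i).$$

If $D(t)>\lambda t$ for some $t$, the same inequality holds for all large $n$. By Fatou's lemma, we therefore have $D(t)\le\lambda t$ for all $t$, on $\Omega$ outside an event of probability at most $a/\lambda$.

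In that case,

$$\sqrt t\;\mathbb E_B\sup_{\Gamma_i\le r}B_i\le r+\lambda t,$$

and $t=r/\lambda$ gives (7). Finally, $\mathbb E\max(B_i,B_j)=(\mathbb E(B_i-B_j)^2/2\pi)^{1/2}$, so (7) implies (8). ∎

### A.2 Proof of Theorem 1

Write $Q=Q_{\tau W}$. Let $\mathcal U$ be the closure in $\mathcal K\times\mathbb R$ of the pairs $(2\mu_\theta,-\|\mu_\theta\|^2_{\mathcal H})$. We identify a pair $(h,c)$ with the function $u=h+c$.

By Assumption 1 and Sudakov's inequality, $\mathcal U$ is compact. A centred normal variable $N$ has standard deviation $\sqrt{\pi/2}\,\mathbb E|N|$. Hence $\|h\|_\infty\le\sqrt{\pi/2}\,\|h\|_{\mathcal K}$ on $\mathcal K$, and $\|h\|_\infty\le\pi\omega$ on $\mathcal U$. Fix a dense sequence $u_i=h_i+c_i$ in $\mathcal U$.

**Step 1: the maximal inequality applies.** Put

$$\log M=2\tau\big(1+\sqrt{\pi\log(2/\eta)}\big),\qquad\Omega=\{2\tau\|W\|_\infty\le\log M\}.$$

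Borell's inequality gives $\Pr(\Omega)\ge1-\eta/2$. On $\Omega$ we have $M^{-1}\le dQ/dQ_0\le M$. Since $\operatorname{Var}_Qf=\min_cQ(f-c)^2$, it follows that

$$M^{-1}\operatorname{Var}_{Q_0}f\le\operatorname{Var}_Qf\le M\operatorname{Var}_{Q_0}f.\tag{12}$$

Take $X_i=Qu_i$ and $\Lambda_{ij}=\operatorname{Cov}_{Q_0}(h_i,h_j)$. As a function of $W$, the variable $X_j$ has the bounded derivative $\tau\operatorname{Cov}_Q(h_i,h_j)$ in the direction $h_i$. For smooth $V\in\mathcal V_n$, integration by parts yields

$$\tau\,\mathbb E\sum_{i,j}\operatorname{Cov}_Q(h_i,h_j)\,\partial_{ij}V(X)=\mathbb E\sum_i\partial_iV(X)\,\hat W(h_i)\le2\omega,$$

because $\nabla V$ is a probability vector.

The Hessian of $V$ is positive semidefinite. The sum on the left is therefore always nonnegative, and by (12) it is at least $M^{-1}\operatorname{tr}(\Lambda\nabla^2V(X))$ on $\Omega$. So (6) holds with $a=M\omega/\tau$.

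Set $\lambda=2M\omega/(\tau\eta)$. With probability at least $1-\eta$, the statements (7), (8) and (12) all hold. Fix such a $W$. From now on only the sample is random.

**Step 2: local complexity.** Let $u_*=h_*+c_*$ maximise $Qu$ over $\mathcal U$, and put

$$T_r=\{h:\ (h,c)\in\mathcal U\text{ and }Q(u_*-h-c)\le r\text{ for some }c\}.$$

This set lies in the closure of $\{h_i:\Gamma_i\le2r\}$. By (7), (8), (12) and (F1),

$$\gamma_2(T_r,\varrho_Q)\le C\sqrt{M\lambda r},\qquad\sup_{h\in T_r}\operatorname{Var}_Q(h-h_*)\le CM\lambda r.\tag{13}$$

We also claim that

$$\gamma_1(T_r,\|\cdot\|_\infty)\le C\gamma_2(T_r,\|\cdot\|_{\mathcal K})\le C\omega.\tag{14}$$

The second inequality is (F1) applied to $\hat W$. For the first, take any admissible sequence $(\mathcal A_n)$. By (F3), each cell $A\in\mathcal A_n$ splits into at most $2^{2^n}$ pieces of uniform diameter at most $C2^{-n/2}\operatorname{diam}_{\mathcal K}A$. This gives a partition $\mathcal B_n$ with at most $2^{2^{n+1}}$ cells.

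Let $\mathcal C_0=\mathcal C_1=\{T_r\}$. For $n\ge2$, let $\mathcal C_n$ be the common refinement of $\mathcal B_0,\dots,\mathcal B_{n-2}$. Since $2+4+\dots+2^{n-1}\le2^n$, this sequence is admissible. Its cells $C_n(h)$ satisfy

$$\sum_n2^n\operatorname{diam}_\infty C_n(h)\le C\sum_n2^{n/2}\operatorname{diam}_{\mathcal K}A_n(h),$$

which proves (14).

**Step 3: peeling.** Let $Z_r=\sup_{h\in T_r}|(Q^m-Q)(h-h_*)|$. By (13), (14), (F2) and (F4), with probability at least $1-e^{-x}$,

$$Z_r\le C\Big(\sqrt{\frac{M\lambda r(1+x)}m}+\frac{\omega(1+x)}m\Big).\tag{15}$$

Put

$$r_0=C_0(M\lambda+\omega)\,\frac{1+\log(1/\delta)}m,\qquad r_\ell=2^\ell r_0,\qquad x_\ell=\ell+\log(1/\delta).$$

Then $\sum_{\ell\ge1}e^{-x_\ell}\le\delta$ and $1+x_\ell\le2^\ell(1+\log(1/\delta))$. For a large absolute constant $C_0$, (15) shows that with probability at least $1-\delta$ we have $Z_{r_\ell}\le r_{\ell-1}$ for all $\ell\ge1$.

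On this event, let $\theta$ be any minimiser of the empirical MMD. Since $u_*$ is a uniform limit of functions $u_{\theta'}$, we have $Q^mu_\theta\ge Q^mu_*$. If $\mathcal E_Q(\theta)\in(r_{\ell-1},r_\ell]$ for some $\ell\ge1$, then

$$\mathcal E_Q(\theta)=Q(u_*-u_\theta)\le(Q^m-Q)(u_\theta-u_*)\le Z_{r_\ell}\le r_{\ell-1},$$

a contradiction. Hence $\mathcal E_Q(\theta)\le r_0$, and $K(Q)\le CM^2\omega/(\tau\eta)$. Substituting the value of $M$ gives the stated bound. Letting $\eta\to0$ gives almost sure finiteness. ∎

### A.3 Proof of Proposition 1

Put $\hat h=2\mu_{\hat\theta_m}$. For any fixed $\theta$,

$$Q(u_\theta-u_{\hat\theta_m})\le(Q^m-Q)(u_{\hat\theta_m}-u_\theta).$$

Taking the expectation given $Q$, and then the supremum over $\theta$, we obtain

$$\mathbb E\,\mathcal E_Q(\hat\theta_m)\le\mathbb E\,(Q^m-Q)\hat h.$$

*Part 1.* Given $W$, the sample has density $L=\prod_ie^{\tau W(y_i)}/(Q_0e^{\tau W})^m$ with respect to $Q_0^{\otimes m}$. This density is at most $e^{2m\tau\|W\|_\infty}$, and

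$$\partial_hL=\tau m\,L\,(Q^m-Q)h.$$

For a fixed sample, $\hat h$ does not depend on $W$. Integration by parts therefore gives

$$\tau m\,\mathbb E_W[L\,(Q^m-Q)\hat h]=\mathbb E_W[L\,\hat W(\hat h)]\le\mathbb E_W\big[L\sup_i|\hat W(h_i)|\big],$$

with $(h_i)$ as in A.2. Integrating over the sample bounds the right side by $2\omega$.

*Part 2.* The posterior mean of $Q$ is $(\alpha Q_0+mQ^m)/(\alpha+m)$. Hence

$$\mathbb E\,(Q^m-Q)\hat h=\frac\alpha{\alpha+m}\,\mathbb E\,(Q^m-Q_0)\hat h\le\frac{2\alpha\sqrt\kappa}{\alpha+m}\,\mathbb E\,\mathrm{MMD}(Q^m\|Q_0).$$

Marginally, two observations are a repeated draw from $Q_0$ with probability $1/(\alpha+1)$, and independent draws otherwise. So

$$\mathbb E\,\mathrm{MMD}^2(Q^m\|Q_0)\le\frac{\kappa(\alpha+m)}{m(\alpha+1)},$$

and Jensen's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

All norms without a subscript are those of $\mathcal H$. Let $\mathcal Z=\{\mu_\theta-\mu_Q:\theta\in\Theta\}$, which lies in the ball of radius $2\sqrt\kappa$. Write $z_j=\langle z,\phi_j\rangle$, and

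$$F(z)=\langle z,(I+\epsilon A)z\rangle,\qquad\Gamma(z)=F(z)-\inf_{\mathcal Z}F.$$

Then $\mathcal E^A_Q(\theta)=\Gamma(\mu_\theta-\mu_Q)$. Let $N$ be the compact operator with $N\phi_j=j^{-2}\phi_j$.

Put $\xi=\mu_{Q'}-\mu_Q$ and $z'=\mu_{\theta'}-\mu_Q$. The sum in (9) is $\|N^{-1}\xi\|^2$, which we may assume finite. By definition of $\theta'$,

$$F(z'-\xi)\le F(z-\xi)+e\quad\text{for all }z\in\mathcal Z.\tag{16}$$

If $\Delta=0$, then (16) gives $F(z'-\xi)\le F(\xi)+e$. Hence $F(z')\le4F(\xi)+2e$, and (9) holds with $K=8$. Suppose from now on that $\Delta>0$.

**Step 1: the maximal inequality applies.** We first use the unconditioned law of $A$. Take a dense sequence $(z^n)$ in $\mathcal Z$, and set

$$X_n=-F(z^n),\qquad\Lambda_{nn'}=\langle Nz^n,Nz^{n'}\rangle^2.$$

This $\Lambda$ is the Gram matrix of the tensors $Nz^n\otimes Nz^n$, so it is a covariance.

The variable $X_{n'}$ is affine in $(g_{ij})$. Its derivative in the direction $v^n_{ij}=-z^n_iz^n_j/(\epsilon ij)$ is

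$$\sum_{i,j}(ij)^{-4}z^n_iz^n_jz^{n'}_iz^{n'}_j=\Lambda_{nn'}.$$

For smooth $V$, integration by parts and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{tr}(\Lambda\nabla^2V(X))=\mathbb E\sum_n\partial_nV(X)\sum_{i,j}v^n_{ij}g_{ij}\le\frac{4\kappa}\epsilon\,\mathbb E\Big(\sum_{i,j}\frac{g_{ij}^2}{(ij)^2}\Big)^{1/2}\le\frac{2\pi^2\kappa}{3\epsilon}.$$

So Lemma 1 applies with $\Omega$ the whole space, and almost surely (8) holds for some finite $\lambda$. Moreover, the expected squared Hilbert–Schmidt norm of $N^{-1}A$ is at most $\sum_{i,j}i^4(ij)^{-6}<\infty$, so $N^{-1}A$ is almost surely bounded. Both statements survive conditioning on $\|A\|_{\rm op}\le1$. Fix such an $A$.

For $x,y\in\mathcal H$ we have $\|x\otimes x-y\otimes y\|_{\rm HS}^2\ge\frac12\|x-y\|^2\|x+y\|^2$. By (8) and continuity,

$$\|Nz-N\tilde z\|^2\,\|Nz+N\tilde z\|^2\le16\pi\lambda\max(\Gamma(z),\Gamma(\tilde z))\quad\text{for }z,\tilde z\in\mathcal Z.\tag{17}$$

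**Step 2: quadratic growth.** Let $\mathcal M$ be the set of limits of $N\tilde z^n$ along sequences in $\mathcal Z$ with $\Gamma(\tilde z^n)\to0$. It is nonempty because $N$ is compact.

We claim that $0\notin\mathcal M$. Otherwise some sequence $\mu_{\theta_n}$ converges to $\mu_Q$ weakly in $\mathcal H$, and hence pointwise. A subsequence of $P_{\theta_n}$ converges vaguely to a sub-probability measure $P$. By Assumption 2, $\mu_P=\mu_Q$ and then $P=Q$. No mass is lost, so the measures converge weakly. Since $k$ is bounded and continuous, their MMD to $Q$ tends to zero. This contradicts $\Delta>0$.

Fix $x_*\in\mathcal M$. Passing to the limit in (17), and using $\max_\pm\|Nz\pm x_*\|\ge\|x_*\|$, we get

$$\min_\pm\|Nz\pm x_*\|^2\le\frac{16\pi\lambda}{\|x_*\|^2}\,\Gamma(z)\quad\text{for }z\in\mathcal Z.\tag{18}$$

We deduce that, for some $K_1<\infty$,

$$\operatorname{dist}(Nz,\mathcal M)^2\le K_1\Gamma(z)\quad\text{for }z\in\mathcal Z.\tag{19}$$

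If $-x_*\in\mathcal M$, this is immediate from (18). If not, there is $r>0$ such that $\Gamma(z)\le r$ implies $\|Nz-x_*\|\le\|Nz+x_*\|$, since otherwise (18) would put $-x_*$ in $\mathcal M$. Then (18) covers the case $\Gamma(z)\le r$. When $\Gamma(z)>r$, we use $\|Nz-x_*\|^2\le16\kappa\le16\kappa\Gamma(z)/r$.

**Step 3: conclusion.** Let $\beta=\|N^{-1}(I+\epsilon A)\xi\|$. Since $\|\xi\|\le\|N^{-1}\xi\|$,

$$\beta\le(1+\|N^{-1}A\|_{\rm op})\,\|N^{-1}\xi\|.$$

Expanding (16) gives $F(z')-F(z)\le e+2\beta\|Nz'-Nz\|$. Let $z$ run along minimising sequences and apply (19):

$$\Gamma(z')\le e+2\beta\sqrt{K_1\Gamma(z')}\le e+\tfrac12\Gamma(z')+2K_1\beta^2.$$

This proves (9).

For $Q'=Q^m$, we have

$$\mathbb E\|N^{-1}\xi\|^2=\frac1m\sum_jj^4\operatorname{Var}_Q\phi_j\le\frac{Q\kappa_*}m.$$

Finally, $\|N^{-1}\xi\|$ is the MMD between $Q^m$ and $Q$ for the kernel $\sum_jj^4\phi_j(x)\phi_j(y)$. When $\kappa_*$ is bounded on the support of $Q$, the concentration bound (5) for this kernel gives (3). ∎

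### A.5 Proof of Proposition 2

*Part 1.* Dudley's theorem shows that $W_0$ has bounded, uniformly continuous paths and that $b<\infty$. Here $\mathcal K=\mathcal H$ with the norm multiplied by $b$, and $\hat W(\mu_\theta)=b\int W_0\,dP_\theta$. Hence $\omega\le b^2$.

For the Gaussian kernel, the canonical metric is at most $\min(\sqrt2,|x-y|/l)$. The ball has covering numbers at most $(1+2R/(lt))^d$ at scale $t$, and Dudley's integral gives the bound on $b$.

*Part 2.* Suppose that a centred Gaussian field $Y$ on $\mathbb R^d$ has bounded variance and a Lipschitz canonical metric. Applying Dudley's and Borell's inequalities on each unit cube, and then a union bound, gives

$$\mathbb E\sup_x\,\langle x\rangle^{-s/4}|Y(x)|<\infty.\tag{20}$$

Let $W_0$ be the stationary Matérn field whose reproducing kernel Hilbert space is the Sobolev space $H^{d+1}(\mathbb R^d)$. Put $W=c\langle\cdot\rangle^{-s/2}W_0$. By (20), its paths vanish at infinity, and $\mathbb E\|W\|_\infty\le1$ for a small enough $c>0$. Its space $\mathcal K$ consists of the $h$ with $\langle\cdot\rangle^{s/2}h\in H^{d+1}$.

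Let $v_x=\langle x\rangle^{-s/2}\langle\cdot\rangle^{s/2}k(\cdot,x)$. The derivatives of $k$ have Gaussian decay, and $\langle y\rangle\le\sqrt2\langle x\rangle\langle x-y\rangle$. So $x\mapsto v_x$ is bounded and Lipschitz into $H^{d+1}$. Now

$$\langle\cdot\rangle^{s/2}\mu_\theta=\int\langle x\rangle^{s/2}v_x\,P_\theta(dx).$$

Therefore $\mu_\theta\in\mathcal K$, and

$$|\hat W(\mu_\theta)|\le c^{-1}\Big(\sup_x\,\langle x\rangle^{-s/2}|\hat W_0(v_x)|\Big)\int\langle x\rangle^s\,P_\theta(dx).$$

Applying (20) to $Y(x)=\hat W_0(v_x)$ gives $\omega<\infty$.

*Part 3.* Let $\Theta_n=\{\theta\in\Theta:|\theta|\le n\}$. Almost surely, the conclusion of A.2 holds for all these submodels, and it covers all of their empirical minimisers. Fix such a $Q$, and choose $n$ so that $\Theta_n$ contains the stated sublevel set.

By (2), $\hat\theta_m\in\Theta_n$ whenever $\mathrm{MMD}(Q^m\|Q)\le c/2$. If $3\kappa(1+\log(2/\delta))/m\le c^2/4$, then by (5) this happens with probability at least $1-\delta/2$, and we apply the bound for $\Theta_n$ at level $\delta/2$. Otherwise,

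$$\mathcal E_Q(\hat\theta_m)\le4\kappa\le\frac{48\kappa^2(1+\log(2/\delta))}{c^2m}.$$

Together the two cases give $K(Q)<\infty$.

*Part 4.* Assumption 2 holds because the Gaussian has a positive Fourier transform. The functions

$$e^{-|x|^2/2l^2}\frac{(x/l)^\nu}{\sqrt{\nu!}},\qquad\nu\in\mathbb N^d,$$

form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Order them by total degree. Those of degree $n$ have index at most $(n+1)^d$. Their squares sum to $\Pr(\Pi=n)$, where $\Pi$ is Poisson with mean $|x|^2/l^2$. Hence

$$\kappa_*(x)\le\mathbb E(1+\Pi)^{4d}=O(\langle x\rangle^{8d}).$$

Multiplying each basis function by $\langle x/R\rangle^{-4d}$ gives a basis for the weighted kernel with bounded $\kappa_*$. A positive, bounded, continuous weight preserves Assumption 2. ∎

### A.6 Proof of Proposition 3

Take distinct points $x_0,x_1$ with midpoint $x_2$. Their features $k(\cdot,x_i)$ are linearly independent. Write $\xi=\mu_{Q^m}-\mu_Q$.

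*Part 1.* Let $Q_0$ be uniform on the three points, and let $P_\theta=(1-\theta)\delta_{x_0}+\theta\delta_{x_1}$ for $\theta\in[0,1]$. Every tilt $Q$ charges all three points, so $\Delta>0$. By symmetry, the best parameter is $Q\{x_1\}+Q\{x_2\}/2$, which lies in $(0,1)$.

Let $f$ be the unit vector along $k(\cdot,x_1)-k(\cdot,x_0)$. With probability tending to one, $\mathcal E_Q(\hat\theta_m)=\langle\xi,f\rangle^2$. Since $\operatorname{Var}_Qf>0$, the central limit theorem gives the claim.

*Part 2.* Let $Q$ be uniform on the three points. The embeddings of distributions on these points fill a triangle with $\mu_Q$ in its relative interior. Let $f_1,f_2$ be orthonormal directions in its plane. For small $\rho,\theta_0>0$, define a model by

$$\mu_\theta=\mu_Q+\sqrt{\rho^2+\theta^{2q}}\,(f_1\cos\theta+f_2\sin\theta),\qquad|\theta|\le\theta_0.$$

Then $\Delta=\rho$ and $\mathcal E_Q(\theta)=\theta^{2q}$. By (2), $\hat\theta_m\to0$ in probability. The estimator minimises $\theta^{2q}-2\langle\mu_\theta-\mu_Q,\xi\rangle$, and the first-order condition gives

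$$q\,\hat\theta_m^{2q-1}=\rho\langle\xi,f_2\rangle+o_P(m^{-1/2}).$$

Since $\sqrt m\langle\xi,f_2\rangle$ has a nondegenerate normal limit, the claim follows.

*Part 3.* Take the model $\{\delta_{x_0},\delta_{x_1}\}$, with $Q_0$ uniform on these two points. Then $Q\{x_1\}=\frac12+t$, where

$$t=\tfrac12\tanh\big(\tau(W(x_1)-W(x_0))/2\big).$$

The difference $W(x_1)-W(x_0)$ is a nondegenerate normal variable. So there is $c_1$ such that, for every $\eta\le1/2$, we have $0<|t|\le c_1\tau\eta$ with probability greater than $\eta$.

Choosing the wrong point costs $2|t|\,\mathrm{MMD}^2(\delta_{x_0}\|\delta_{x_1})$. At $m=\lceil t^{-2}\rceil$, the probability of doing so tends to $\Phi(-2)>1/50$ as $t\to0$, where $\Phi$ is the standard normal distribution function. Taking $\delta=1/50$ in (3) therefore forces

$$K(Q)\ge c_2\,m|t|\ge\frac{c_2}{c_1\tau\eta}$$

for a constant $c_2>0$. ∎
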